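\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Bits}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nil}{\varnothing}
\newcommand{\rd}[1]{\lfloor #1\rfloor_\delta}

\title{Binary Extreme State Aggregation\\ by a Single Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In general reinforcement learning the best action may depend on the entire history. Extreme State Aggregation (ESA) replaces such a problem by a finite surrogate Markov decision process whose optimal policy is near-optimal in the true environment. Majeed and Hutter proved that, if actions are chosen one bit at a time, the number of states need only be polylogarithmic in the number of actions. We give a short, self-contained proof of this theorem. It consists of one telescoping sum, applied first to the surrogate and then to the true environment. It needs no value functions for the binarized environment, no contraction argument, and no earlier aggregation theorem. The proof covers every choice of surrogate. For action-space $\cA$, discount factor $\gamma$ and optimality gap $\eps$, it uses at most $12\lceil\log_2|\cA|\rceil^2\eps^{-1}(1-\gamma)^{-3}$ states, which is below the original bound.
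\end{abstract}

\section{Introduction}

In reinforcement learning (RL) an agent repeatedly picks an action from a set $\cA$, and an environment $P$ answers with an observation and a reward \cite{SB18}. If nothing is assumed about $P$, the agent has infinitely many histories to tell apart. To make planning possible, one maps them to a finite set of states $\cS$. The resulting state process need not be Markov. Averaging over the histories in each state nevertheless defines a Markov decision process (MDP), called a \emph{surrogate-MDP}. One solves the surrogate and runs its optimal policy in $P$.

Hutter's extreme state aggregation (ESA) \cite{Hut16} makes this policy $\eps$-optimal with a number of states that depends only on $\eps$, the discount factor $\gamma$, and $|\cA|$. His bound is exponential in $|\cA|$. Majeed and Hutter \cite{MH21a} let the agent spell out each action as $d=\lceil\log_2|\cA|\rceil$ bits. Their main result, the Binary ESA theorem \cite[Theorem 5.3]{MH21a}, says that one can then achieve
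\begin{equation}\label{eq:original}
|\cS|\le\frac{4\lceil 1-\gamma+\log_2|\cA|\rceil^6}{\gamma^2\eps^2(1-\gamma)^6}.
\end{equation}

Their proof has three parts. First, five statements relate the binarized environment and its optimal and fixed-policy values to those of $P$, so that near-optimality can be transferred. Second, Hutter's theorem is invoked. It rests on two contraction arguments, one for the values of the surrogate and one for the loss of its policy. Third, the new horizon $1/(1-\gamma^{1/d})$ is estimated. The only other proof we know of is by the same authors \cite[Theorem 11]{MH21b}. It uses a better abstraction and gives $16(d+1-\gamma)^3/(\gamma\eps(1-\gamma)^3)$ states in our normalization of $\eps$. It analyzes the surrogate in four lemmas, and still relies on the transfer theorem, Hutter's policy-loss bound and the horizon estimate.

We replace all three parts by one lemma. Label each partly spelled action with the rounded optimal value of its best completion. A further bit can only lower the label, and we call the decrease the \emph{cost} of the bit. A telescoping sum shows that, up to rounding,
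\[
\text{discounted reward}+\text{discounted cost}=\text{initial label}.
\]
The point is that this stays true if, before each bit, the history is swapped for another one with the same state (Lemma~\ref{lem:balance}). Such swaps are the only difference between a surrogate and the true interaction, so the identity applies to both. In the surrogate it shows that an optimal policy never plays an expensive bit. In $P$ it shows that such a policy is near-optimal (Theorem~\ref{thm:main}).

The ingredients have earlier sources. Recording a rounded value, a best action, and the set of nearly best actions is the idea of \cite{MH21b}, the closest work to ours, and our abstraction is a variant of theirs. Valuing a prefix by its best completion, without discounting inside an action, appears in Metz et al.\ \cite{MIJD17}. Reading an aggregated transition as a jump followed by a true transition is standard in dynamic programming (see \cite{LB25}), where error bounds for aggregation go back to Tsitsiklis and Van Roy \cite{TVR96}. The telescoping sum is the one behind potential-based shaping \cite{NHR99} and the performance difference lemma \cite{KL02}. Our contribution is to arrange the labels so that this one sum proves the whole theorem.

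Sections~\ref{sec:notation} and~\ref{sec:setup} fix the notation and recall the objects in the theorem. Section~\ref{sec:labels} defines the abstraction and proves the lemma. Section~\ref{sec:esa} deduces the theorem, and Section~\ref{sec:conclusion} concludes.

\section{Notation}\label{sec:notation}

We write $\Bits:=\{0,1\}$. A bit string $u$ has length $|u|$, its extension by a bit $x$ is $ux$, and the empty string is $\nil$. The relation $u\sqsubseteq a$ means that $u$ is a prefix of $a$. A prime marks the next observation or reward. For $\delta>0$, the number $\rd{z}:=\delta\lfloor z/\delta\rfloor$ is $z$ rounded down to a multiple of $\delta$.

\section{Problem Setup}\label{sec:setup}

This section contains only definitions, taken from \cite{Hut16,MH21a}.

\subsection{General Reinforcement Learning}

The sets of actions $\cA$, observations $\cO$ and rewards $\cR\subseteq[0,1]$ are finite, with $|\cA|\ge2$, and $0<\gamma<1$. A history $h$ is a finite sequence $o_1r_1a_1\dots o_tr_t$. An environment is an arbitrary family of distributions $P(o'r'|ha)$, and a policy is a family of distributions $\Pi(a|h)$. The value $V^\Pi(h)$ is the expected $\gamma$-discounted sum of the rewards that follow $h$ under $\Pi$. The optimal value $V^*:=\sup_\Pi V^\Pi$ and the optimal action-value $Q^*$ lie in $[0,1/(1-\gamma)]$ and satisfy the Bellman equation
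\begin{equation}\label{eq:bellman}
Q^*(h,a)=\E\big[r'+\gamma V^*(hao'r')\,\big|\,ha\big],\qquad V^*(h)=\max_aQ^*(h,a).
\end{equation}
A policy $\Pi$ is \emph{$\eps$-optimal} if $V^\Pi(h)\ge V^*(h)-\eps$ for every $h$. We assume $0<\eps\le1/(1-\gamma)$. For larger $\eps$ every policy is $\eps$-optimal and one state suffices.

\subsection{Binary Decisions}

Let $d:=\lceil\log_2|\cA|\rceil$. After duplicating some actions if necessary, we identify the actions with $\Bits^d$ through an arbitrary bijection. A \emph{binarized history} is a pair $\tau=(h,u)$, where $u$ consists of the $|u|<d$ bits chosen so far for the next action.\footnote{In \cite{MH21a} this pair is written as one string, with a filler observation and a zero reward after each bit that does not complete an action. Strings with incorrect fillers never occur, and we omit them.} We call $|u|$ its \emph{phase}. The \emph{binarized environment} $\breve P$ responds to a bit $x$ at $(h,u)$ as follows.
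\begin{itemize}
\item If $|ux|<d$, it moves to $(h,ux)$ with reward $0$.
\item If $|ux|=d$, it submits the action $a=ux$ to $P$, draws $o'r'\sim P(\cdot|ha)$, and moves to $(hao'r',\nil)$ with reward $r'$.
\end{itemize}
Its discount factor is $\lambda:=\gamma^{1/d}$.

\subsection{Surrogate-MDPs}

An \emph{abstraction} is a map $\psi$ from the binarized histories onto a finite set $\cS$. A \emph{dispersion} $B$ assigns to each $s\in\cS$ and $x\in\Bits$ a distribution $B(\cdot|sx)$ on $\psi^{-1}(s)$. The corresponding \emph{surrogate-MDP} has states $\cS$, actions $\Bits$, discount factor $\lambda$, and transition probabilities
\begin{equation}\label{eq:surrogate}
p(s'r'|sx):=\sum_{\tau}B(\tau|sx)\sum_{\tau':\,\psi(\tau')=s'}\breve P(\tau'r'|\tau x).
\end{equation}
Let $q^*(s,x)$ be the largest expected $\lambda$-discounted return in this MDP from $s$ when the first bit is $x$. As usual, a policy $\pi(x|s)$ is \emph{optimal} if at every $s$ it plays only bits that maximize $q^*(s,\cdot)$. The \emph{lift} of $\pi$ is the policy for $P$ that spells out each action using $\pi$:
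\[
\Pi(x_1\dots x_d|h):=\prod_{i=1}^d\pi\big(x_i\,\big|\,\psi(h,x_1\dots x_{i-1})\big).
\]

\section{Labels, Costs and Runs}\label{sec:labels}

We build the abstraction directly from the action-values of $P$. Put
\[
\eta:=\frac{\eps(1-\gamma)}{2d},\qquad\delta:=(1-\gamma)\eta.
\]

\begin{definition}[Label abstraction]\label{def:psi}
For $|u|\le d$, the \emph{label} of $(h,u)$ is
\[
L(h,u):=\max_{a\sqsupseteq u}\,\rd{Q^*(h,a)}.
\]
The \emph{cost} of a bit $x$ at a binarized history $(h,u)$ is $L(h,u)-L(h,ux)\ge0$. The bit is \emph{free} if its cost is $0$, and \emph{bad} if its cost exceeds $(1+\gamma)\eta$. Since $L(h,u)=\max_xL(h,ux)$, some bit is free. We define
\[
\psi(h,u):=\big(\,|u|,\ \ L(h,u),\ \ \text{the least free bit},\ \ \text{whether the other bit is bad}\,\big).
\]
\end{definition}

Note that $L(h,a)=\rd{Q^*(h,a)}$ and $L(h,\nil)=\rd{V^*(h)}$. Rounding lowers a number by at most $\delta$, so \eqref{eq:bellman} gives
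\begin{equation}\label{eq:rounded}
-\gamma\delta\;\le\;\E\big[r'+\gamma L(hao'r',\nil)\,\big|\,ha\big]-L(h,a)\;\le\;\delta.
\end{equation}

The next definition covers the true interaction and all surrogates at once.

\begin{definition}[Run]
A \emph{run} starts at a binarized history and repeats the following step forever. Choose a bit $x$, swap the current binarized history for one with the same state, and play $x$ there in $\breve P$, incurring its cost there. The bit and the swap may be random and may depend on the past.
\end{definition}

If no swap changes anything, the run is the true interaction. If the swap at state $s$ and bit $x$ is drawn from $B(\cdot|sx)$, then the states and rewards of the run follow the surrogate \eqref{eq:surrogate}.

Swaps preserve the phase, so every run submits an action to $P$ once in every $d$ steps. Cut the run after each submission into \emph{rounds} $n=0,1,\dots$. Let $R_n$ be the reward at the end of round $n$, and $C_n$ the total cost of the bits in that round. The \emph{gain} and the \emph{cost} of the run are
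\[
G:=\E\sum_{n\ge0}\gamma^nR_n,\qquad C:=\E\sum_{n\ge0}\gamma^nC_n.
\]

\begin{lemma}[Gain plus cost]\label{lem:balance}
Every run with initial label $\ell$ satisfies
\[
\ell-\gamma\eta\;\le\;G+C\;\le\;\ell+\eta.
\]
\end{lemma}

\begin{proof}
Let $L_n$ be the label at the start of round $n$. A swap preserves the label, and appending a bit lowers it by the cost of that bit. Hence the pair $(h,a)$ submitted in round $n$ has $L(h,a)=L_n-C_n$. Averaging \eqref{eq:rounded} over this pair gives
\[
-\gamma\delta\;\le\;\E\big[R_n+C_n+\gamma L_{n+1}-L_n\big]\;\le\;\delta.
\]
Multiply by $\gamma^n$ and sum over $n\ge0$. The labels are bounded, so their terms telescope to $-L_0=-\ell$, and $\sum_n\gamma^n\delta=\eta$.
\end{proof}

\section{Extreme State Aggregation}\label{sec:esa}

We now apply the lemma twice, once with swaps and once without.

\begin{theorem}[Binary ESA]\label{thm:main}
For every environment $P$ there is an abstraction of $\breve P$ such that every optimal policy of every corresponding surrogate-MDP lifts to an $\eps$-optimal policy for $P$, and
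\[
|\cS|\;\le\;\frac{12\lceil\log_2|\cA|\rceil^2}{\eps(1-\gamma)^3}\;\le\;\frac{4\lceil1-\gamma+\log_2|\cA|\rceil^6}{\gamma^2\eps^2(1-\gamma)^6}.
\]
\end{theorem}

\begin{proof}
Take $\psi$ from Definition~\ref{def:psi}, any dispersion, and any optimal policy $\pi$ of the surrogate. The state determines which bits are bad, so we may speak of a bad bit at a state.

\medskip\noindent
\emph{The policy $\pi$ plays no bad bit.} Run the surrogate from a state with phase $i$ and label $\ell$. The reward $R_n$ is discounted by $\lambda^{d-1-i+nd}=\lambda^{d-1-i}\gamma^n$, so the expected return is a fixed positive multiple of $G$. Always playing the free bit recorded in the state gives $C=0$, and hence $G\ge\ell-\gamma\eta$ by Lemma~\ref{lem:balance}. Starting with a bad bit gives $C>(1+\gamma)\eta$ whatever follows, and hence $G<\ell-\gamma\eta$ by the same lemma. So a bad bit is never optimal.

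\medskip\noindent
\emph{Its lift $\Pi$ is $\eps$-optimal.} Run $\pi$ from any $(h,\nil)$ without swaps, so that $G=V^\Pi(h)$. Each round has $d$ bits and none is bad, so $C\le d(1+\gamma)\eta/(1-\gamma)$. Therefore
\[
V^*(h)-V^\Pi(h)
\;\le\;\delta+L(h,\nil)-G
\;\overset{(a)}{\le}\;\delta+\gamma\eta+\frac{d(1+\gamma)\eta}{1-\gamma}
\;\overset{(b)}{\le}\;\frac{2d\eta}{1-\gamma}
\;=\;\eps,
\]
where $(a)$ is Lemma~\ref{lem:balance} and $(b)$ uses $\delta+\gamma\eta=\eta\le d\eta$.

\medskip\noindent
\emph{There are few states.} Put $N:=1/(\eps(1-\gamma)^3)\ge1$. The labels are multiples of $\delta$ in $[0,1/(1-\gamma)]$, so there are at most $2dN+1\le3dN$ of them. With $d$ phases and two binary entries, $|\cS|\le12d^2N$. Finally, $m:=\lceil1-\gamma+\log_2|\cA|\rceil$ is at least $\max\{d,2\}$, so $12d^2N\le4m^6N^2/\gamma^2$.
\end{proof}

The bound is also below that of \cite[Theorem 11]{MH21b}, by a factor of at least $d$. We regard this as a by-product. A factor of this order can be saved in that argument too, by noting that binarized values never exceed $1/(1-\gamma)$.

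\section{Conclusion \& Outlook}\label{sec:conclusion}

We have derived the Binary ESA bound \eqref{eq:original} from the Bellman equation of the original environment and one telescoping sum. Two choices make this possible. The state contains the label, so the swaps that define a surrogate leave the sum unchanged. The state also contains the phase, so the discount factor $\lambda$ enters only through a common positive factor.

As in the earlier proofs, the abstraction is defined from $Q^*$, and we have not addressed how to learn it. We also do not know whether the quadratic dependence on $d$ is necessary when the guarantee must hold for every dispersion. One factor $d$ comes from storing the phase, and the other from allowing each of the $d$ bits of an action a small cost. It would be interesting to remove either factor or to prove a matching lower bound.

\end{document}
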